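\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\let\epsilon=\varepsilon
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathscr P}
\newcommand{\sO}{\mathscr O}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title[A priori bounds for reduced stochastic feedback]{Sharp a priori bounds for balanced truncation of feedback-controlled linear stochastic dynamics}
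\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a priori error bounds for standard balanced truncation of Ornstein-Uhlenbeck processes and of linear S(P)DEs with multiplicative L\'evy noise. We assume bounded noise operators, finitely many bounded inputs and outputs, exponential mean-square stability, a quasi-contractive semigroup and a trace class observability Gramian. Let $\epsilon$ be the sum of the truncated Hankel singular values. For initial states included in the reachability Gramian, the root mean square output error is $\mathcal O(\epsilon^{1/2})$ and the optimal cost of the infinite time linear quadratic regulator is reproduced up to $\mathcal O(\epsilon)$. For small $\epsilon$, the feedback computed from the reduced model stabilizes the full system and is optimal up to $\mathcal O(\epsilon^2)$. The constants do not involve the state dimension, the reduced order or the norm of the generator. All three exponents are sharp.
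\end{abstract}

\maketitle

\section{Introduction}

A common way to control a large linear stochastic system is to replace it by its balanced truncation (BT), to solve the control problem for the small system, and to apply the resulting feedback to the original one. The reduction requires only two Lyapunov equations, and the reduced order is chosen so that the discarded Hankel singular values are small. This article proves that, in the presence of additive or multiplicative noise, these singular values do bound the loss in performance, and it determines the powers with which they enter.

Let $M=(M^1,\dots,M^d)$ be a mean zero L\'evy process with covariance $tI$ with respect to a filtration $(\mathcal F_t)$. On a real separable Hilbert space $X$ we consider the equations
\begin{subequations}\label{eq:sys}
\begin{align}
\mathrm dZ_t&=(AZ_t+Bu_t)\dd t+K\dd M_t, \label{eq:ou}\\
\mathrm dZ_t&=(AZ_t+Bu_t)\dd t+\sum_{j=1}^dN_jZ_t\dd M^j_t, \label{eq:lin}
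\end{align}
\end{subequations}
with initial state $Z_0=\xi$, output $Y_t=CZ_t$ and an adapted control $u$. The operator $A$ generates a $C_0$-semigroup $(T_t)$, while $B:\RR^m\to X$, $K:\RR^d\to X$, $C:X\to\RR^p$ and $N_j:X\to X$ are bounded. A further operator $B_{\rm in}:\RR^k\to X$ describes the initial states of interest. We refer to \eqref{eq:ou} as an Ornstein-Uhlenbeck (OU) process.

\subsection{Optimal control}
For \eqref{eq:lin}, the linear quadratic regulator (LQR) problem is to minimize
\begin{equation}\label{eq:J}
J(\xi,u)=\E\int_0^\infty\big(\|Y_t\|^2+\|u_t\|^2\big)\dd t .
\end{equation}
A positive definite control weight can be absorbed into $B$. For \eqref{eq:ou}, the integral is replaced by its long time average.

A reduced model can be judged by three errors: that of its output, that of its optimal cost, and the excess cost incurred when its optimal feedback is applied to the full system. The last one matters most for control. It does not follow from a comparison of outputs, because the feedback acts on the state.

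\subsection{Model order reduction}
We write $\sigma_1\ge\sigma_2\ge\dots$ for the Hankel singular values, $r$ for the reduced order, and
\[
\epsilon_r=\sum_{i>r}\sigma_i .
\]

\subsubsection{Deterministic systems}
Enns \cite{E84} and Glover \cite{G84} showed that BT changes the transfer function by at most $2\epsilon_r$ in the supremum norm. For infinite-dimensional systems see \cite{GCP88,GO14,RS14}. The $L^2$ error of the impulse response governs OU processes \cite{FR18}. Its usual representation \cite[Chapter 7]{A05} weights the truncated singular values by blocks of the balanced generator and by the solution of a Sylvester equation.

\subsubsection{Stochastic setting}
BT for \eqref{eq:lin} was introduced by Benner and Damm \cite{BD11}, and a weighted error representation was obtained in \cite{BR15}. Benner, Damm and Rodriguez Cruz \cite{BDR17} showed that the input-output error is not bounded by any universal multiple of $\epsilon_r$. The bound $2\epsilon_r$ is restored by a different method, type II BT, whose reachability Gramian solves a matrix inequality \cite{BDR17,R24}. Balancing based on a Riccati equation and a Riccati inequality is studied in \cite{DR23}. Reduced control problems under a separation of time scales are studied in \cite{ZLPH14}.

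Our starting point is the work of Becker, Hartmann, Redmann and Richter \cite{BHRR19}, which builds on \cite{BH19}. It advocates Lyapunov-based reduction for feedback control on Hilbert spaces and bounds errors of outputs and costs in terms of the trace norm of the difference of two Hankel operators. As its authors stress, this norm is computed after the reduction and is not the sum of the truncated singular values. They expect it to be small, but do not prove it. They approximate the optimal control itself by reducing the closed loop, after the Riccati equation of the full system has been solved or approximated.

\subsection{Main results}
Suppose that the uncontrolled flow is exponentially stable in mean square, that $\|T_t\|\le e^{\omega t}$ for some $\omega\ge0$, and that the observability Gramian is trace class. For standard BT and $\xi=B_{\rm in}v$ with $\|v\|\le1$, we prove the following.
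\begin{itemize}
\item The \emph{squared} $L^2$ error of the stochastic impulse response is at most $4\kappa\epsilon_r$, with the explicit constant $\kappa$ of \eqref{eq:kappa}. This yields output bounds for adapted controls (Theorems \ref{theo:ou} and \ref{theo:lin}).
\item The optimal cost \eqref{eq:J} is reproduced up to $\mathcal O(\epsilon_r)$ (Theorem \ref{theo:cost}).
\item If $\epsilon_r$ is below a threshold, the reduced optimal feedback stabilizes the full system, and its excess cost is $\mathcal O(\epsilon_r^2)$ (Theorem \ref{theo:feedback}).
\end{itemize}
The constants and the threshold depend only on the stability constants, on $\omega$, on norms of $B,B_{\rm in},K,C,N_j$, and on the trace of the observability Gramian. Without the condition $\|T_t\|\le e^{\omega t}$, the same rates hold up to logarithms. A single family of examples attains all three exponents. In that family, the loss in closed loop is the fourth power of the error in open loop. We are not aware of earlier bounds of this kind for standard BT with multiplicative noise.

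The proofs use the familiar fact that the Gramians of \eqref{eq:lin} are also the Gramians of a deterministic system with additional inputs and outputs. The Enns-Glover bound therefore applies to the drift, but a supremum bound on a transfer function says nothing about the response to white noise. It does, however, control the \emph{correlation} of this response with a trajectory of the full system, by von Neumann's inequality. We reduce each of the three errors to such correlations.

\subsection{Outline}
Section \ref{sec:BT} constructs the reduced model. Section \ref{sec:OU} contains two deterministic estimates and their consequence for OU processes. Multiplicative noise is treated in Section \ref{sec:lin} and optimal control in Section \ref{sec:OCT}. Section \ref{sec:ex} discusses sharpness and the size of the constants.

\subsection{Further notation}
We write $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\TC}$ for the Hilbert-Schmidt and trace norms. For a process $f$, the symbol $\|f\|_q$ denotes the $L^q(0,\infty)$ norm of $t\mapsto(\E\|f_t\|^2)^{1/2}$, where the Hilbert-Schmidt norm is used if $f$ is operator-valued. The inner product belonging to $\|\cdot\|_2$ is $\langle\cdot,\cdot\rangle_2$. Spaces are complexified where needed. We use repeatedly that $E_1^*E_1\le E_2^*E_2$ implies $E_1=\Theta E_2$ for a contraction $\Theta$.

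Solutions are predictable mild solutions \cite{PZ07}. We assume that $\mathcal F_0$ carries a sequence of independent standard Gaussian variables. Enlarging it in this way changes none of the operators below.

For \eqref{eq:lin} we set $G=(B,B_{\rm in})$. For \eqref{eq:ou} we set $G=(B,B_{\rm in},K)$ and $N_j=0$. An $\mathcal F_0$-measurable initial state is \emph{admissible} if $\E(\xi\otimes\xi)\le GG^*$. An example is $\xi=B_{\rm in}v$ with $\|v\|\le1$.

\section{Balanced truncation on Hilbert spaces}\label{sec:BT}

\subsection{Flow and Gramians}
Let $\Phi_{t,s}\eta$ be the solution of \eqref{eq:lin} with $u=0$ that starts from $\eta$ at time $s$, and let $\Phi_t=\Phi_{t,0}$. The controlled solution is
\[
Z_t=\Phi_t\xi+\int_0^t\Phi_{t,s}Bu_s\dd s,
\]
see \cite[Section 4]{BHRR19}. The columns of $\Phi_{t,s}B$ are independent of $\mathcal F_s$ and distributed like those of $\Phi_{t-s}B$. For a bounded operator $E$ and $I_t=\int_0^tE\Phi_{t,s}Bu_s\dd s$, the inequalities of Minkowski and Young therefore give
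\begin{equation}\label{eq:young}
\begin{gathered}
\|I\|_\infty\le\|E\Phi B\|_2\|u\|_2,\qquad \|I\|_2\le\|E\Phi B\|_2\|u\|_1,\\
\|I\|_2\le\|E\Phi B\|_1\|u\|_2 .
\end{gathered}
\end{equation}
Moreover, $\|E\Phi\xi\|_2\le\|E\Phi G\|_2$ for admissible $\xi$, with equality if $\E(\xi\otimes\xi)=GG^*$. These facts hold for every equation of the form \eqref{eq:lin}. In particular they hold for closed loops and for direct sums of systems driven by the same noise.

We also need a product rule. Let $x,x'$ be mild solutions of $\mathrm dx=(Ax+a)\dd t+\sum_jb_j\dd M^j$ and of the same equation with coefficients $a',b_j'$, all locally square-integrable. Let $\Xi,\Gamma$ be bounded operators with $\langle\Xi Ay,y'\rangle+\langle\Xi y,Ay'\rangle=-\langle\Gamma y,y'\rangle$ for $y,y'\in D(A)$. Then
\begin{equation}\label{eq:product}
\frac{\mathrm d}{\mathrm dt}\E\langle\Xi x,x'\rangle=\E\Big(-\langle\Gamma x,x'\rangle+\langle\Xi a,x'\rangle+\langle\Xi x,a'\rangle+\sum_j\langle\Xi b_j,b_j'\rangle\Big)
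\end{equation}
in the integrated sense. To see this, apply It\^o's formula to the strong solutions $n(n-A)^{-1}x$ and $n(n-A)^{-1}x'$, and let $n\to\infty$.

The reachability and observability Gramians are defined by
\[
\sP=\E\int_0^\infty(\Phi_tG)(\Phi_tG)^*\dd t,\qquad \langle x,\sO x\rangle=\|C\Phi x\|_2^2 .
\]
Initial states thus enter as additional input columns, as in \cite{HRA11}, whereas \cite{BHRR19} adds $B_{\rm in}B_{\rm in}^*$ to the Gramian.

\begin{ass}\label{ass}
There are $\gamma\ge1$, $c>0$ and $\omega\ge0$ such that
\begin{enumerate}
\item[(i)] $\E\|\Phi_tx\|^2\le\gamma e^{-ct}\|x\|^2$ for all $x\in X$ and $t\ge0$,
\item[(ii)] $\|T_t\|\le e^{\omega t}$ for all $t\ge0$,
\item[(iii)] $\tr\sO<\infty$.
\end{enumerate}
\end{ass}

This assumption is in force throughout, except that (ii) is dropped in Section \ref{sec:general}. Since $T_tx=\E\Phi_tx$, condition (i) implies $\|T_t\|^2\le\gamma e^{-ct}$. It also gives $\tr\sP\le\gamma\|G\|_{\HS}^2/c$. We set
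\begin{equation}\label{eq:kappa}
\begin{gathered}
\sB=GG^*+\sum_jN_j\sP N_j^*,\qquad \sC=C^*C+\sum_jN_j^*\sO N_j,\\
\kappa=\big((1+2\omega\gamma/c)\,\tr\sB\,\tr\sC\big)^{1/2}.
\end{gathered}
\end{equation}
Iterating the mild equation expands $\Phi_tx$ into orthogonal iterated integrals. By It\^o's isometry, the Gramians are then the minimal non-negative solutions of $\sP=\int_0^\infty T_t\sB T_t^*\dd t$ and $\sO=\int_0^\infty T_t^*\sC T_t\dd t$. Hence $\sP D(A^*)\subset D(A)$, $\sO D(A)\subset D(A^*)$, and
\begin{equation}\label{eq:lyap}
A\sP+\sP A^*=-\sB\ \text{ on }D(A^*),\qquad A^*\sO+\sO A=-\sC\ \text{ on }D(A).
\end{equation}

\begin{rem}\label{rem:dual}
The same expansion identifies $\sO$ with the reachability Gramian of $(A^*,N_j^*,C^*)$. If the flow of $(A^*,N_j^*)$ also satisfies (i), then $\tr\sO\le\gamma\|C\|_{\HS}^2/c$. So (iii) is automatic for OU processes and for self-adjoint $A,N_j$. Conditions (ii) and (iii) always hold in finite dimensions.
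\end{rem}

We call a constant \emph{structural} if it depends only on upper bounds for
\[
\gamma,\quad 1/c,\quad \omega,\quad \|G\|_{\HS},\quad \|C\|_{\HS},\quad \sum\nolimits_j\|N_j\|^2,\quad \tr\sO .
\]
The symbol $\lesssim$ denotes an inequality up to a structural factor. For instance, $\kappa\lesssim1$.

\subsection{The reduced model}
The Hankel singular values $\sigma_i$ are the singular values of the trace class operator $\sO^{1/2}\sP^{1/2}$. Fix $r$ with $\sigma_r>0$, and let $a_i,b_i$ be orthonormal left and right singular vectors. Define $V,W:\RR^r\to X$ by their columns
\[
v_i=\sigma_i^{-1/2}\sP^{1/2}b_i,\qquad w_i=\sigma_i^{-1/2}\sO^{1/2}a_i,\qquad i\le r.
\]
With $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ we have $W^*V=I$, $\sO V=W\Sigma$ and $\sP W=V\Sigma$. Let $p_a$ and $p_b$ project orthogonally onto $\{a_1,\dots,a_r\}^\perp$ and $\{b_1,\dots,b_r\}^\perp$. Then
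\begin{equation}\label{eq:tails}
\begin{gathered}
\sO':=\sO-W\Sigma W^*=\sO^{1/2}p_a\sO^{1/2},\\
\sP':=\sP-V\Sigma V^*=\sP^{1/2}p_b\sP^{1/2},\\
\|p_a\sO^{1/2}\sP^{1/2}p_b\|_{\TC}=\epsilon_r .
\end{gathered}
\end{equation}

\begin{lemm}\label{lem:dom}
We have $v_i\in D(A)$ and $w_i\in D(A^*)$.
\end{lemm}
\begin{proof}
By \eqref{eq:lyap}, the compact operator $\sP\sO$ preserves $D(A)$, and its commutator with $A$ is the bounded operator $\sP\sC-\sB\sO$. Let $A_n=nA(n-A)^{-1}$. Then
\[
[A_n,\sP\sO]=n^2(n-A)^{-1}(\sP\sC-\sB\sO)(n-A)^{-1}
\]
is bounded uniformly in $n$. By the contour integral formula, so is $[A_n,Q]$, where $Q$ is the Riesz projection of $\sP\sO$ at $\sigma_i^2$. For $x\in D(A)$ the sequence $A_nQx$ is thus bounded, which implies $Qx\in D(A)$. The range of $Q$ is finite-dimensional and $D(A)$ is dense, so this range equals $QD(A)$. It contains $v_i$. Finally, $w_i=\sigma_i^{-1}\sO v_i\in D(A^*)$.
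\end{proof}

\begin{defi}[Balanced truncation]
The reduced model of order $r$ is equation \eqref{eq:sys} on $\RR^r$, with the same noise and control, initial state $W^*\xi$ and coefficients
\[
\wt A=W^*AV,\quad \wt N_j=W^*N_jV,\quad \wt B=W^*B,\quad \wt K=W^*K,\quad \wt C=CV .
\]
Its state, output and flow are $\wt Z$, $\wt Y$ and $\wt\Phi$. We write $\wt G=W^*G$ and $\wh Z=V\wt Z$.
\end{defi}

Compressing \eqref{eq:lyap} yields
\begin{equation}\label{eq:redlyap}
\wt A\Sigma+\Sigma\wt A^*=-W^*\sB W,\qquad \wt A^*\Sigma+\Sigma\wt A=-V^*\sC V .
\end{equation}
In particular, $e^{t\wt A}$ is bounded for $t\ge0$. We never use asymptotic stability of the reduced model. The next lemma takes its place.

\begin{lemm}\label{lem:red}
\textup{(a)} For all $x\in X$ we have $\|\wt C\wt\Phi W^*x\|_2\le\|C\Phi x\|_2$.

\textup{(b)} Let $\alpha\ge0$ and $\E(\xi\otimes\xi)\le GG^*+2\alpha\sP$. Then the reduced model of \eqref{eq:lin} satisfies
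\[
\int_0^\infty e^{-2\alpha t}\,\E(\wh Z_t\otimes\wh Z_t)\dd t\le(1+\|u\|_1)^2\,\sP .
\]
\end{lemm}
\begin{proof}
Let $\mathfrak LS=\wt AS+S\wt A^*+\sum_j\wt N_jS\wt N_j^*$, so that $e^{t\mathfrak L}S=\E(\wt\Phi_tS\wt\Phi_t^*)$. Equations \eqref{eq:tails} and \eqref{eq:redlyap} give $\mathfrak L\Sigma\le-\wt G\wt G^*$ and $\mathfrak L^*\Sigma\le-\wt C^*\wt C$. Integrating the derivatives of $e^{t\mathfrak L^*}\Sigma$ and $e^{-2\alpha t}e^{t\mathfrak L}\Sigma$, we find
\begin{equation}\label{eq:redgram}
\int_0^\infty e^{t\mathfrak L^*}(\wt C^*\wt C)\dd t\le\Sigma,\qquad
\int_0^\infty e^{-2\alpha t}e^{t\mathfrak L}(\wt G\wt G^*+2\alpha\Sigma)\dd t\le\Sigma .
\end{equation}
Since $W\Sigma W^*\le\sO$, the first inequality proves (a).

For (b), fix $y\in X$ and note that $W^*\sP W=\Sigma$ and $V\Sigma V^*\le\sP$. By the second inequality, the contribution of $\xi$ to $\|e^{-\alpha t}\langle y,\wh Z_t\rangle\|_2$ is at most $\langle y,\sP y\rangle^{1/2}$. By the same inequality with $\alpha=0$ and by \eqref{eq:young}, the contribution of $u$ is at most $\langle y,\sP y\rangle^{1/2}\|u\|_1$.
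\end{proof}

\section{Ornstein-Uhlenbeck processes}\label{sec:OU}

The error of a reduced OU process is described by the difference of semigroups and its Laplace transform,
\[
D_t=T_t-Ve^{t\wt A}W^*,\qquad \wh D(s)=(s-A)^{-1}-V(s-\wt A)^{-1}W^* .
\]
The two lemmas of this section will also be used for multiplicative noise, so we do not assume $N_j=0$ in them.

\subsection{Two deterministic estimates}
The first lemma is the Enns-Glover bound. We need it for infinitely many inputs and outputs and therefore include a proof. It combines the Schur complement representation of the error \cite{E84,G84} with the trace norm estimate of \cite[Theorem 2.1]{GCP88}.

\begin{lemm}\label{lem:tail}
Let $\Re s>0$. If $E,R$ are bounded operators with $E^*E\le\sC$ and $RR^*\le\sB+2(\Re s)\sP$, then $\|E\wh D(s)R\|\le2\epsilon_r$.
\end{lemm}
\begin{proof}
Put $A_s=s-A$ and $Q_s=V(s-\wt A)^{-1}W^*$. Then $W^*A_sQ_s=W^*$ and $Q_sA_sV=V$. By Lemma \ref{lem:dom},
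\[
L=I-Q_sA_s\qquad\text{and}\qquad L'=I-A_sQ_s
\]
extend to bounded projections. For the same reason,
\[
\mathcal A:=-A_sL=-L'A_s=-A_s+A_sQ_sA_s
\]
is a bounded perturbation of $A$. It generates a $C_0$-semigroup $(U_t)$.

For $x\in D(A)$ let $z=Lx$. Since $\sO'V=0$ and $W^*\mathcal Ax=0$, equation \eqref{eq:lyap} gives
\[
2\Re\langle\sO'x,\mathcal Ax\rangle=-2\Re\langle\sO z,A_sz\rangle=-\langle(\sC+2(\Re s)\sO)z,z\rangle\le-\|ELx\|^2 .
\]
The same computation applies to $\mathcal A^*=-A_s^*L'^*$ and $\sP'$, with $V$ and $W$ interchanged. Integrating along the semigroups, we obtain for all $x\in X$
\begin{equation}\label{eq:obs}
\int_0^\infty\|ELU_tx\|^2\dd t\le\langle\sO'x,x\rangle,\quad
\int_0^\infty\|R^*L'^*U_t^*x\|^2\dd t\le\langle\sP'x,x\rangle .
\end{equation}

Fix unit vectors $\varphi,\psi$ and set $h(t)=\langle ELU_tL'R\varphi,\psi\rangle$. The integral operator $H_h$ on $L^2(0,\infty)$ with kernel $h(t+t')$ equals $O_1O_2^*$, where
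\[
(O_1x)(t)=\langle ELU_tx,\psi\rangle,\qquad (O_2x)(t)=\langle R^*L'^*U_t^*x,\varphi\rangle .
\]
By \eqref{eq:obs} and \eqref{eq:tails}, $\|H_h\|_{\TC}\le\epsilon_r$. Let $\chi_n$ be the $L^2$-normalized indicator function of $[n\eta,(n+1)\eta)$. Then $\sum_n|\langle H_h\chi_n,\chi_n\rangle|\le\epsilon_r$. Since $h$ is continuous, letting $\eta\to0$ gives $\int_0^\infty|h(2t)|\dd t\le\epsilon_r$, that is, $\|h\|_{L^1}\le2\epsilon_r$.

Finally, $\wh D(s)=LA_s^{-1}=A_s^{-1}L'$. Hence $L\wh D(s)=\wh D(s)$ and $\mathcal A\wh D(s)=-L'$. The function $O_1\wh D(s)R\varphi$ is thus square-integrable with derivative $-h$, so its value at zero is $\int_0^\infty h\dd t$. This value is $\langle E\wh D(s)R\varphi,\psi\rangle$.
\end{proof}

The second lemma is a form of von Neumann's inequality.

\begin{lemm}\label{lem:pair}
Let $(S_t)$ be a $C_0$-semigroup on $X$ with $\|S_t\|\le e^{\omega't}$ and $\|S_t\|^2\le\gamma'e^{-c't}$, where $\omega'\ge0$ and $c'>0$. Let $\mathcal E,\mathcal K$ be real Hilbert spaces, and let $k:[0,\infty)\to\HS(\mathcal E,\mathcal K)$ be bounded and continuous. Suppose that its Laplace transform has operator norm $\|\wh k(s)\|\le\delta$ for $\Re s>0$. Then, for $E\in\HS(X,\mathcal K)$ and $R\in\HS(\mathcal E,X)$,
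\[
\Big|\int_0^\infty\langle ES_tR,k_t\rangle_{\HS}\dd t\Big|\le\delta\,(1+2\omega'\gamma'/c')^{1/2}\|E\|_{\HS}\|R\|_{\HS}.
\]
\end{lemm}
\begin{proof}
The Hilbert norm $\|x\|_*^2=\|x\|^2+2\omega'\int_0^\infty\|S_tx\|^2\dd t$ is non-increasing along $(S_t)$, and $\|x\|^2\le\|x\|_*^2\le(1+2\omega'\gamma'/c')\|x\|^2$. Passing to this norm does not increase $\|E\|_{\HS}$, and it increases $\|R\|_{\HS}$ by at most the factor in the claim. We may thus assume $\omega'=0$.

By Sz.-Nagy's theorem \cite[Chapter I]{SF70}, a contraction semigroup is the compression of a strongly continuous unitary group. The spectral theorem then provides a measure $\mathfrak m$, a real function $\theta$ and an isometry $\iota:X\to L^2(\mathfrak m)$ with $\langle S_tx,y\rangle=\int e^{it\theta}\,\iota x\,\overline{\iota y}\dd\mathfrak m$. Choose real orthonormal bases $(e_n)$ of $\mathcal E$ and $(e_n')$ of $\mathcal K$, and define the vector-valued functions
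\[
f=\sum_n(\iota Re_n)\,e_n,\qquad g=\sum_n(\iota E^*e_n')\,e_n' .
\]
Their $L^2(\mathfrak m)$ norms are $\|R\|_{\HS}$ and $\|E\|_{\HS}$. Expanding in the two bases gives $\langle ES_tR,k_t\rangle_{\HS}=\int e^{it\theta}\langle k_tf,g\rangle\dd\mathfrak m$. For $\eta>0$, therefore,
\[
\Big|\int_0^\infty e^{-\eta t}\langle ES_tR,k_t\rangle_{\HS}\dd t\Big|=\Big|\int\langle\wh k(\eta-i\theta)f,g\rangle\dd\mathfrak m\Big|\le\delta\|E\|_{\HS}\|R\|_{\HS}.
\]
Dominated convergence as $\eta\to0$ completes the proof.
\end{proof}

\subsection{Error bounds}
To pass from correlations to errors, we use that in any real Hilbert space
\begin{equation}\label{eq:trick}
\|\wt y\|\le\|y\|\quad\Longrightarrow\quad\|y-\wt y\|^2\le2\langle y,y-\wt y\rangle .
\end{equation}

\begin{theo}[OU error bound]\label{theo:ou}
Let \eqref{eq:ou} satisfy Assumption \ref{ass}, so that $\kappa=(1+2\omega\gamma/c)^{1/2}\|G\|_{\HS}\|C\|_{\HS}$. Then
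\[
\int_0^\infty\|CT_tG-\wt Ce^{t\wt A}\wt G\|_{\HS}^2\dd t\le4\kappa\epsilon_r .
\]
For $\xi=0$ and every adapted control, $\|Y-\wt Y\|_\infty\le2\sqrt{\kappa\epsilon_r}\,(1+\|u\|_2)$.
\end{theo}
\begin{proof}
By Lemma \ref{lem:red}(a) and \eqref{eq:trick}, the integral is at most
\[
2\int_0^\infty\langle CT_tG,CD_tG\rangle_{\HS}\dd t .
\]
Lemma \ref{lem:tail} allows us to apply Lemma \ref{lem:pair} with $k_t=CD_tG$ and $\delta=2\epsilon_r$. For the second claim, write
\[
Y_t-\wt Y_t=\int_0^tCD_{t-s}K\dd M_s+\int_0^tCD_{t-s}Bu_s\dd s
\]
and use It\^o's isometry and the Cauchy-Schwarz inequality.
\end{proof}

\section{Linear systems with multiplicative noise}\label{sec:lin}

For \eqref{eq:lin}, the full and the reduced system receive different stochastic forcing, so their difference is no longer a convolution with $D_t$. Its correlation with the output still has this form, provided the control is zero or optimal. To cover both cases, we consider a bounded feedback $F:X\to\RR^m$ and an operator $0\le\Xi\le\sO$ such that, for $x,y\in D(A)$,
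\begin{equation}\label{eq:Xi}
\begin{gathered}
\langle\Xi(A+BF)x,y\rangle+\langle\Xi x,Ay\rangle+\langle\mathsf Sx,y\rangle=0,\\
\text{where }\ \mathsf S=C^*C+\sum\nolimits_jN_j^*\Xi N_j .
\end{gathered}
\end{equation}
By \eqref{eq:lyap}, one such pair is $(F,\Xi)=(0,\sO)$.

\begin{prop}[Correlation bound]\label{prop:weak}
Assume \eqref{eq:Xi}, and suppose that the closed loop $u=FZ$ satisfies Assumption \ref{ass}\textup{(i)} with constants $\gamma_F,c_F$. Let $0\le\alpha<c_F/2$ and $\E(\xi\otimes\xi)\le GG^*+2\alpha\sP$. Let $Z$ be the closed loop solution starting from $\xi$, and let $\wt Y$ be the reduced output for the same $\xi$ and the same process $u=FZ$. Then
\[
|\langle Y,Y-\wt Y\rangle_2|\le2\epsilon_r(\tr\sC)^{1/2}\Big(\vartheta\rho\,(1+\|u\|_1)+\|Z\|_2\|u\|_2\Big),
\]
where
\[
\vartheta^2=1+\frac{2(\omega+\|BF\|+\alpha)\gamma_F}{c_F-2\alpha},\qquad \rho^2=\E\|\xi\|^2+\sum_j\|e^{\alpha t}N_jZ_t\|_2^2 .
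\]
\end{prop}
\begin{proof}
\emph{Step 1: an identity.} We drive the full semigroup with the forcing of the reduced system,
\[
Z_t'=T_t\xi+\int_0^tT_{t-s}Bu_s\dd s+\sum_j\int_0^tT_{t-s}N_j\wh Z_s\dd M^j_s .
\]
The process $\wh Z$ is given by the same formula with $Ve^{t\wt A}W^*$ in place of $T_t$. Thus $Z'-\wh Z=d^{\rm c}+d^{\rm w}$, where
\[
d^{\rm c}_t=\int_0^tD_{t-s}Bu_s\dd s,\qquad d^{\rm w}_t=D_t\xi+\sum_j\int_0^tD_{t-s}N_j\wh Z_s\dd M_s^j .
\]
The process $Z-Z'$ starts from zero, has no control term, and has noise coefficients $N_j(Z-\wh Z)$. The product rule \eqref{eq:product} with $\Gamma=\mathsf S+\Xi BF$ gives
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\E\langle\Xi Z,Z-Z'\rangle
&=-\E\langle\mathsf SZ,Z-Z'\rangle+\sum_j\E\langle\Xi N_jZ,N_j(Z-\wh Z)\rangle\\
&=\E\langle\mathsf SZ,Z'-\wh Z\rangle-\E\langle Y,Y-\wt Y\rangle .
\end{align*}
By Lemma \ref{lem:red}(b), the process $e^{-\alpha t}\wh Z_t$ is square-integrable, and hence so is $e^{-\alpha t}Z_t'$. The process $e^{\alpha t}Z_t$ is square-integrable by assumption. So $\E\langle\Xi Z,Z-Z'\rangle$ and all terms of its derivative are integrable over $(0,\infty)$, and it tends to zero at infinity. With $E=\mathsf S^{1/2}$, integration yields
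\begin{equation}\label{eq:identity}
\langle Y,Y-\wt Y\rangle_2=\langle EZ,Ed^{\rm c}\rangle_2+\langle EZ,Ed^{\rm w}\rangle_2 .
\end{equation}
Since $\Xi\le\sO$, we have $E^*E\le\sC$.

\emph{Step 2: the control term.} As $BB^*\le\sB$, Lemma \ref{lem:tail} and Plancherel's theorem, applied pathwise, give $\|Ed^{\rm c}\|_2\le2\epsilon_r\|u\|_2$. The first term in \eqref{eq:identity} is therefore at most $2\epsilon_r(\tr\sC)^{1/2}\|Z\|_2\|u\|_2$ in absolute value.

\emph{Step 3: the noise term.} Let $(S_t)$ be generated by $A+BF$. Then
\[
Z_t=S_t\xi+\sum_j\int_0^tS_{t-s}N_jZ_s\dd M^j_s,
\]
and we have $\|S_t\|\le e^{(\omega+\|BF\|)t}$ and $\|S_t\|^2\le\gamma_Fe^{-c_Ft}$. On $\mathcal E=L^2(\Omega)\oplus L^2(\Omega\times(0,\infty))^d$ define Hilbert-Schmidt operators
\begin{align*}
R\psi&=\E(\psi_0\xi)+\sum_j\E\int_0^\infty\psi_j(s)\,e^{\alpha s}N_jZ_s\dd s,\\
R'\psi&=\E(\psi_0\xi)+\sum_j\E\int_0^\infty\psi_j(s)\,e^{-\alpha s}N_j\wh Z_s\dd s .
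\end{align*}
We have $\|R\|_{\HS}=\rho$, and Lemma \ref{lem:red}(b) shows that
\begin{equation}\label{eq:dominated}
R'R'^*\le(1+\|u\|_1)^2(\sB+2\alpha\sP).
\end{equation}
By It\^o's isometry,
\begin{align*}
\E\langle EZ_t,Ed^{\rm w}_t\rangle&=\E\langle ES_t\xi,ED_t\xi\rangle\\
&\quad+\sum_j\int_0^t\E\langle ES_{t-s}N_jZ_s,ED_{t-s}N_j\wh Z_s\rangle\dd s .
\end{align*}
We integrate over $t$ and substitute $\tau=t-s$ in the double integral. The exponential weights cancel, and we get
\[
\langle EZ,Ed^{\rm w}\rangle_2=\int_0^\infty\langle Ee^{\alpha\tau}S_\tau R,k_\tau\rangle_{\HS}\dd\tau,\qquad k_\tau=e^{-\alpha\tau}ED_\tau R' .
\]
Here $\wh k(s)=E\wh D(s+\alpha)R'$. By \eqref{eq:dominated} and Lemma \ref{lem:tail}, its norm is at most $2\epsilon_r(1+\|u\|_1)$ for $\Re s>0$. Lemma \ref{lem:pair}, applied to the semigroup $(e^{\alpha\tau}S_\tau)$, gives the remaining term of the claim.
\end{proof}

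Let $g_t=C\Phi_tG$ and $\wt g_t=\wt C\wt\Phi_t\wt G$ denote the stochastic impulse responses. The bound of Theorem \ref{theo:ou} carries over unchanged.

\begin{theo}[Error bound]\label{theo:lin}
Let \eqref{eq:lin} satisfy Assumption \ref{ass}. Then
\[
\E\int_0^\infty\|g_t-\wt g_t\|_{\HS}^2\dd t\le4\kappa\epsilon_r .
\]
For admissible $\xi$ and every adapted control,
\[
\|Y-\wt Y\|_2\le2\sqrt{\kappa\epsilon_r}\,(1+\|u\|_1).
\]
For $\xi=0$ we also have $\|Y-\wt Y\|_\infty\le2\sqrt{\kappa\epsilon_r}\,\|u\|_2$.
\end{theo}
\begin{proof}
Take $u=0$ and $\E(\xi\otimes\xi)=GG^*$. Then $\|Y-\wt Y\|_2=\|g-\wt g\|_2$, and $\|\wt Y\|_2\le\|Y\|_2$ by Lemma \ref{lem:red}(a). Apply \eqref{eq:trick} and Proposition \ref{prop:weak} with $(F,\Xi)=(0,\sO)$ and $\alpha=0$. In this case $\vartheta^2=1+2\omega\gamma/c$ and $\rho^2=\tr\sB$, which proves the first claim. The other two follow from \eqref{eq:young} for the direct sum of the full and the reduced system.
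\end{proof}

On a finite horizon $T$ we have $\|u\|_1\le\sqrt T\|u\|_2$, so all square-integrable adapted controls are covered there.

Theorem \ref{theo:lin} also shows that the trace norm of the difference of Hankel operators becomes small, as expected in \cite{BHRR19}. Let $H$ be the composition of $f\mapsto\E\int_0^\infty\Phi_sGf_s\dd s$ with $x\mapsto C\Phi x$, and define $\wt H$ likewise. For $B_{\rm in}=0$ these are the Hankel operators of \cite{BHRR19}.

\begin{corr}
For every $n\ge1$ we have $\|H-\wt H\|_{\TC}\lesssim\epsilon_n+n^{1/2}\epsilon_r^{1/4}$. In particular, $\|H-\wt H\|_{\TC}\to0$ as $r\to\infty$.
\end{corr}
\begin{proof}
The singular values of $H$ are the $\sigma_i$, and by \eqref{eq:redgram} those of $\wt H$ are at most $\sigma_i$. The kernel of $H$ is $C\Phi_t\Phi_s'G$, where $\Phi'$ is an independent copy of $\Phi$. So the kernels of $H$ and $\wt H$ are jointly distributed like $g_{t+s}$ and $\wt g_{t+s}$. By \eqref{eq:trick},
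\[
\|H-\wt H\|_{\HS}^2\le2\int_0^\infty t\,\E\langle g_t,g_t-\wt g_t\rangle_{\HS}\dd t\le2\|tg_t\|_2\|g-\wt g\|_2\lesssim\epsilon_r^{1/2}.
\]
The first $2n$ singular values of $H-\wt H$ sum to at most $\sqrt{2n}\,\|H-\wt H\|_{\HS}$. The remaining ones sum to at most $2\epsilon_n$.
\end{proof}

\section{Optimal control theory}\label{sec:OCT}

In this section, $\Lambda$ and $\wt\Lambda$ denote the maps $u\mapsto Y$ and $u\mapsto\wt Y$ of \eqref{eq:lin} and its reduced model for $\xi=0$.

We begin with constrained convex problems on a finite horizon, for which dynamic programming leads to a Hamilton-Jacobi-Bellman equation. Let $\ell\ge0$ be convex and differentiable, with $\ell(0)=0$ and with $2$-Lipschitz gradient. Let $U\subset\RR^m$ be closed and convex with $0\in U$. We minimize
\[
J_T(u)=\E\int_0^T\big(\ell(Y_t)+\|u_t\|^2\big)\dd t
\]
over adapted $U$-valued controls. This functional and its reduced counterpart $\wt J_T$ are strongly convex, so they have unique minimizers $u_*$ and $\wt u_*$.

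\begin{prop}\label{prop:convex}
For admissible $\xi$ and $\beta=\tr(C\sP C^*)$,
\[
J_T(\wt u_*)-J_T(u_*)\le16\,T\beta\,\big(1+\sqrt{T\beta}\big)^2\kappa\epsilon_r .
\]
\end{prop}
\begin{proof}
All norms are taken over $(0,T)$. Let $\zeta=\nabla J_T(\wt u_*)-\nabla\wt J_T(\wt u_*)$. Strong convexity and the variational inequality for $\wt u_*$ give
\[
J_T(\wt u_*)-J_T(u_*)\le\langle\zeta,\wt u_*-u_*\rangle_2-\|\wt u_*-u_*\|_2^2\le\tfrac14\|\zeta\|_2^2 .
\]
If $Y,\wt Y$ are the two outputs for the control $\wt u_*$, then
\[
\zeta=\Lambda^*\big(\nabla\ell(Y)-\nabla\ell(\wt Y)\big)+(\Lambda-\wt\Lambda)^*\nabla\ell(\wt Y).
\]
Put $\delta=2\sqrt{\kappa\epsilon_r}$ and $b=1+\sqrt{T\beta}$. We have $\|\wt g\|_2^2\le\|g\|_2^2\le\beta$ and $\|\wt u_*\|_2^2\le\wt J_T(0)\le\beta$. Theorem \ref{theo:lin} and \eqref{eq:young} therefore give
\[
\|\Lambda\|\le\sqrt{T\beta},\quad\|\Lambda-\wt\Lambda\|\le\sqrt T\delta,\quad\|Y-\wt Y\|_2\le b\delta,\quad\|\wt Y\|_2\le b\sqrt\beta .
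\]
Hence $\|\zeta\|_2\le4\sqrt{T\beta}\,b\delta$.
\end{proof}

Here $\wt u_*$ is the control process generated along the reduced trajectory. For quadratic costs we can apply the reduced feedback to the true state and gain a further power of $\epsilon_r$.

\subsection{Infinite time linear quadratic regulator}

\subsubsection{Linear systems with multiplicative noise}
For a mean-square stabilizable system, the Riccati equation
\begin{equation}\label{eq:riccati}
A^*\Pi+\Pi A+\sum_jN_j^*\Pi N_j+C^*C-\Pi BB^*\Pi=0,
\end{equation}
read as an identity of forms on $D(A)$, has a bounded solution $\Pi\ge0$ \cite{I79}. That reference considers Wiener noise, but the equation does not depend on the law of $M$. For adapted $u$ with $\|u\|_2<\infty$, the product rule gives
\begin{equation}\label{eq:squares}
J(\xi,u)=\E\langle\xi,\Pi\xi\rangle+\|u+B^*\Pi Z\|_2^2 .
\end{equation}
Taking $u=0$ shows that $\Pi\le\sO$. Hence $(F,\Xi)=(-B^*\Pi,\Pi)$ satisfies \eqref{eq:Xi}. Let $\Psi$ be the flow of the closed loop $u=-B^*\Pi Z$.

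\begin{lemm}\label{lem:datko}
There are structural constants $\gamma_1\ge\gamma$ and $0<c_1\le c$ such that $\E\|\Psi_tx\|^2\le\gamma_1e^{-c_1t}\|x\|^2$.
\end{lemm}
\begin{proof}
Along $Z=\Psi x$, the product rule gives $\E\int_0^t\|u_s\|^2\dd s\le\langle x,\Pi x\rangle$ for all $t$. By \eqref{eq:young}, there is a structural constant $b$ with $\|Z\|_\infty+\|Z\|_2\le b\|x\|$. We conclude by Datko's argument \cite{D70}. Time homogeneity gives $\E\|Z_t\|^2\le b^2\E\|Z_s\|^2$ for $s\le t$, and integration over $s$ gives $t\,\E\|Z_t\|^2\le b^4\|x\|^2$. So the mean square decreases by a factor of at least $4$ on every interval of length $4b^4$.
\end{proof}

The optimal control is therefore $u_*=-B^*\Pi\Psi\xi$, and the optimal cost is $J_*(\xi)=\E\langle\xi,\Pi\xi\rangle$.

In the reduced problem, the control $u=0$ has finite cost by Lemma \ref{lem:red}(a). The finite horizon value matrices thus increase to the minimal non-negative solution $\wt\Pi$ of the reduced Riccati equation. The reduced optimal cost is
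\[
\wt J_*(\xi)=\E\langle\xi,\wh\Pi\xi\rangle,\qquad\text{where }\ \wh\Pi:=W\wt\Pi W^*\ \text{ satisfies }\ 0\le\wh\Pi\le\sO .
\]

\begin{theo}[Error of the optimal cost]\label{theo:cost}
Let \eqref{eq:lin} satisfy Assumption \ref{ass}. Then
\[
\big\|(GG^*+\sP)^{1/2}(\Pi-\wh\Pi)(GG^*+\sP)^{1/2}\big\|_{\TC}\lesssim\epsilon_r .
\]
In particular, $|J_*(\xi)-\wt J_*(\xi)|\lesssim\epsilon_r$ for all admissible $\xi$.
\end{theo}
\begin{proof}
Let $\alpha=c_1/4$ and $\Gamma=GG^*+2\alpha\sP$. Fix $\xi$ with $\E(\xi\otimes\xi)\le\Gamma$, so that $\E\|\xi\|^2\lesssim1$. Let $u_*,Y$ be the optimal control and output of the full system. Let $\wt Y$ be the reduced output for the control $u_*$, and put $e=\wt Y-Y$. By Lemma \ref{lem:datko}, the norms $\|u_*\|_1$, $\|u_*\|_2$, $\|Y\|_1$ and $\|e^{\alpha t}\Psi_t\xi\|_2$ are all $\lesssim1$.

Proposition \ref{prop:weak} for the pair $(-B^*\Pi,\Pi)$ gives
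\begin{equation}\label{eq:e1}
|\langle Y,e\rangle_2|\lesssim\epsilon_r .
\end{equation}
The same proposition for the pair $(0,\sO)$, together with Lemma \ref{lem:red}(a) and \eqref{eq:trick}, gives $\|C\Phi\xi-\wt C\wt\Phi W^*\xi\|_2^2\lesssim\epsilon_r$. Theorem \ref{theo:lin} and \eqref{eq:young} give $\|(\Lambda-\wt\Lambda)u_*\|_2^2\lesssim\epsilon_r$. Hence
\begin{equation}\label{eq:e2}
\|e\|_2^2\lesssim\epsilon_r .
\end{equation}

Consider any control $u_*+w$ with finite reduced cost. Optimality of $u_*$ for the full system means that $\langle Y,\Lambda w\rangle_2+\langle u_*,w\rangle_2=0$. Consequently,
\begin{align*}
\wt J(\xi,u_*+w)&=\|Y+e+\wt\Lambda w\|_2^2+\|u_*+w\|_2^2\\
&=J_*(\xi)+2\langle Y,e\rangle_2+2\langle Y,(\wt\Lambda-\Lambda)w\rangle_2\\
&\qquad+\|e+\wt\Lambda w\|_2^2+\|w\|_2^2 .
\end{align*}
By the last claim of Theorem \ref{theo:lin},
\[
|\langle Y,(\wt\Lambda-\Lambda)w\rangle_2|\le2\sqrt{\kappa\epsilon_r}\,\|Y\|_1\|w\|_2 .
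\]
We minimize over $\|w\|_2$ for a lower bound and take $w=0$ for an upper bound. This yields
\[
-4\kappa\epsilon_r\|Y\|_1^2\le\wt J_*(\xi)-J_*(\xi)-2\langle Y,e\rangle_2\le\|e\|_2^2 .
\]
By \eqref{eq:e1} and \eqref{eq:e2}, we conclude that $|\E\langle\xi,(\Pi-\wh\Pi)\xi\rangle|\lesssim\epsilon_r$.

Let $p_\pm$ be the positive and negative spectral projections of $\Gamma^{1/2}(\Pi-\wh\Pi)\Gamma^{1/2}$. Choosing $\xi$ centered Gaussian with covariance $\Gamma^{1/2}p_\pm\Gamma^{1/2}$ shows that the trace norm of this operator is $\lesssim\epsilon_r$. Finally, $GG^*+\sP\le\max\{1,1/(2\alpha)\}\Gamma$.
\end{proof}

The term $\sP$ in Theorem \ref{theo:cost} makes the estimate valid along trajectories, and not only at their initial states. This is what the feedback law requires. The passage from an error in the gain to a quadratic excess cost is the usual completion of squares, used for instance in \cite{MTR19} for perturbed system matrices.

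\begin{theo}[Performance of the reduced feedback]\label{theo:feedback}
Let \eqref{eq:lin} satisfy Assumption \ref{ass}. There is a structural constant $\epsilon_*>0$ such that, if $\epsilon_r\le\epsilon_*$, the feedback
\begin{equation}\label{eq:feedback}
u_t=-\wt B^*\wt\Pi\,W^*Z_t
\end{equation}
makes the full system exponentially stable in mean square. For all admissible $\xi$, the resulting control satisfies
\[
J(\xi,u)-J_*(\xi)\lesssim\epsilon_r^2\qquad\text{and}\qquad\|u-u_*\|_2\lesssim\epsilon_r .
\]
\end{theo}
\begin{proof}
With $\Delta=B^*(\Pi-\wh\Pi)$, the feedback reads $u=-B^*\Pi Z+\Delta Z$. Both $BB^*$ and $\sP$ are dominated by $GG^*+\sP$, so Theorem \ref{theo:cost} gives
\[
\|\Delta\Phi G\|_2=\|\Delta\sP^{1/2}\|_{\HS}\lesssim\epsilon_r .
\]
The process $\Psi\xi$ solves \eqref{eq:lin} with control $u_*$. For admissible $\xi$, \eqref{eq:young} and Lemma \ref{lem:datko} therefore give
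\begin{equation}\label{eq:gain}
\|\Delta\Psi\xi\|_2\le\|\Delta\Phi G\|_2(1+\|u_*\|_1)\lesssim\epsilon_r .
\end{equation}
Let $\phi(t)^2=\E\|\Delta\Psi_tB\|_{\HS}^2$. Taking $\E(\xi\otimes\xi)=BB^*$ in \eqref{eq:gain} shows that $\|\phi\|_{L^2}\lesssim\epsilon_r$. Since $\|\Delta\|\le\|B\|\|\sO\|$, we also have $\phi(t)\lesssim e^{-c_1t/2}$. By H\"older's inequality,
\[
\|\Delta\Psi B\|_1\le\Big(\int_0^\infty\phi^2\dd t\Big)^{1/4}\Big(\int_0^\infty\phi^{2/3}\dd t\Big)^{3/4}\lesssim\epsilon_r^{1/2}.
\]
We choose $\epsilon_*$ so that this quantity is at most $1/2$.

For an arbitrary square-integrable initial state, the closed loop solution satisfies
\[
Z_t=\Psi_t\xi+\int_0^t\Psi_{t,s}B\,\Delta Z_s\dd s .
\]
We apply $\Delta$ and use \eqref{eq:young} on a finite interval $(0,T)$, where all norms are finite. Absorbing the integral term and letting $T\to\infty$ gives $\|\Delta Z\|_2\le2\|\Delta\Psi\xi\|_2$. By \eqref{eq:young} again, $\|Z\|_\infty+\|Z\|_2\lesssim(\E\|\xi\|^2)^{1/2}$. Exponential stability follows as in Lemma \ref{lem:datko}.

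For admissible $\xi$, equations \eqref{eq:squares} and \eqref{eq:gain} now give
\[
J(\xi,u)-J_*(\xi)=\|\Delta Z\|_2^2\lesssim\epsilon_r^2 .
\]
By optimality of $u_*$, the left-hand side equals $\|u-u_*\|_2^2+\|\Lambda(u-u_*)\|_2^2$, which proves the last claim.
\end{proof}

\subsubsection{Ornstein-Uhlenbeck processes}
For \eqref{eq:ou} the cost is
\[
J^{\rm ou}(u)=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\big(\|Y_t\|^2+\|u_t\|^2\big)\dd t .
\]
By the product rule, its minimum is $J^{\rm ou}_*=\tr(K^*\Pi K)$, where $\Pi$ solves \eqref{eq:riccati} with $N_j=0$.

\begin{corr}\label{cor:ou}
Let \eqref{eq:ou} satisfy Assumption \ref{ass}. Then
\[
|J^{\rm ou}_*-\tr(\wt K^*\wt\Pi\wt K)|\lesssim\epsilon_r .
\]
If $\epsilon_r\le\epsilon_*$, the feedback \eqref{eq:feedback} satisfies $J^{\rm ou}(u)-J^{\rm ou}_*\lesssim\epsilon_r^2$.
\end{corr}
\begin{proof}
By It\^o's isometry, the average cost of an exponentially stabilizing linear feedback equals the cost \eqref{eq:J} of the noiseless closed loop with $\E(\xi\otimes\xi)=KK^*$. Apply Theorems \ref{theo:cost} and \ref{theo:feedback} with $N_j=0$ and with $(B_{\rm in},K)$ in place of $B_{\rm in}$.
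\end{proof}

\subsection{General semigroups}\label{sec:general}
Assumption \ref{ass}(ii) was used only to apply Lemma \ref{lem:pair}. It can be traded for a logarithm, by a factorization argument of the kind used in transference principles \cite{H11}.

\begin{prop}
Without Assumption \ref{ass}\textup{(ii)}, Theorems \ref{theo:ou}--\ref{theo:feedback} remain true if $\epsilon_r$ is replaced by $\epsilon_r\log(2+1/\epsilon_r)$ and $\kappa$ by a structural constant. Structural constants then do not involve $\omega$.
\end{prop}
\begin{proof}
In Lemma \ref{lem:pair}, drop the hypothesis $\|S_t\|\le e^{\omega't}$ and normalize $\|E\|_{\HS}=\|R\|_{\HS}=1$. Insert
\[
1=e^{-bt}+\int_0^bte^{-at}\dd a
\]
into the integral. The first summand contributes at most $(\gamma'/2b)^{1/2}\|k\|_2$. For an orthonormal basis $(x_n)$ of $X$,
\begin{align*}
&\int_0^\infty te^{-at}\langle ES_tR,k_t\rangle_{\HS}\dd t\\
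&\qquad=\sum_n\int_0^\infty\!\!\int_0^\infty\big\langle e^{-at}ES_tx_n,\;k_{t+t'}\,e^{-at'}R^*S_{t'}^*x_n\big\rangle\dd t\dd t' .
\end{align*}
The operator with kernel $k_{t+t'}$ has norm at most $\delta$ by Plancherel's theorem. By Cauchy-Schwarz, the sum is thus at most $\delta\gamma'/(c'+2a)$ in absolute value. With $b=\delta^{-2}$, the bound in Lemma \ref{lem:pair} becomes
\[
\delta\Big(\sqrt{\gamma'}\,\|k\|_2+\gamma'\log\big(1+2/(c'\delta^2)\big)\Big).
\]
In all our applications $\delta\lesssim\epsilon_r$, and $k_t=e^{-\alpha t}ED_tR'$ with $E^*E\le\sC$ and $\|R'\|_{\HS}\lesssim1$. By \eqref{eq:lyap} and \eqref{eq:redlyap}, $\|k\|_2\le2\|\sO\|^{1/2}\|R'\|_{\HS}\lesssim1$. The rest of the proofs is unchanged.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Sharpness}
The following family is a variant of \cite[Example I.3]{BDR17}. Let $X=\RR^2$, $d=1$, $\lambda\ge1$, $1\le\nu\le\sqrt{2\lambda}$ and
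\[
A=\begin{pmatrix}-1&0\\0&-\lambda\end{pmatrix},\quad N_1=\begin{pmatrix}0&0\\ \nu&0\end{pmatrix},\quad B=B_{\rm in}=\begin{pmatrix}1\\0\end{pmatrix},\quad C=I .
\]
With $q=\nu^2/(2\lambda)\le1$, the Gramians and Hankel singular values are
\[
\sP=\operatorname{diag}(1,q),\quad\sO=\operatorname{diag}\Big(\frac{1+q}2,\frac1{2\lambda}\Big),\quad\sigma_1=\sqrt{\frac{1+q}2},\quad\sigma_2=\frac q\nu .
\]
For $r=1$, BT keeps the first coordinate, and $\epsilon_1=q/\nu$.

The squared error in Theorem \ref{theo:lin} equals $q$. Since $\omega=0$ and $\kappa^2=(2+\nu^2)(2+q)\le9\nu^2$, our bound is $4\kappa\epsilon_1\le12q$. It is thus attained up to a factor $12$ on the whole family. No other linear model of order one does better, because its output lies on a fixed line and the smallest eigenvalue of $\sP$ is $q$.

The Riccati equations are solved by
\[
\Pi=\operatorname{diag}\Big(\sqrt{2+q}-1,\frac1{2\lambda}\Big),\qquad\wh\Pi=\operatorname{diag}(\sqrt2-1,0).
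\]
For $\xi=(1,0)^*$ and the feedback \eqref{eq:feedback}, we obtain
\[
J_*(\xi)-\wt J_*(\xi)=\sqrt{2+q}-\sqrt2,\qquad J(\xi,u)-J_*(\xi)=\frac{(\sqrt{2+q}-\sqrt2)^2}{2\sqrt2}.
\]

For $\nu=1$ we have $\epsilon_1=q$, and we can take $\gamma=c=1$. All structural constants then stay bounded as $\lambda\to\infty$, and the three errors are of exact order $\epsilon_1^{1/2}$, $\epsilon_1$ and $\epsilon_1^2$. So none of the exponents in Theorems \ref{theo:lin}--\ref{theo:feedback} can be improved.

For $\nu=\sqrt{2\lambda}\to\infty$ we have $\sigma_1=1$ and $\epsilon_1\to0$, while all three errors stay constant. Hence there is no bound in terms of the Hankel singular values alone that tends to zero with $\epsilon_r$.

\subsection{Stochastic heat equation}
Let $A$ be the Dirichlet Laplacian on a bounded domain of any dimension, with spectrum in $(-\infty,-\lambda_1]$. Let $N_j$ be multiplication by a real function $f_j$, and assume that
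\[
c:=2\lambda_1-\sum_j\|f_j\|_{L^\infty}^2>0 .
\]
Then Assumption \ref{ass} holds with $\gamma=1$ and $\omega=0$, and Remark \ref{rem:dual} gives $\kappa\le(2\lambda_1/c)\|G\|_{\HS}\|C\|_{\HS}$. Theorem \ref{theo:lin} becomes
\[
\|g-\wt g\|_2^2\le\frac{8\lambda_1}{c}\,\|G\|_{\HS}\|C\|_{\HS}\sum_{i>r}\sigma_i .
\]
The same values of $\gamma,c,\omega$ and the same norm bounds hold for every conforming Galerkin discretization, equipped with the $L^2$ inner product. The constants in Theorems \ref{theo:lin}--\ref{theo:feedback} and the threshold $\epsilon_*$ are therefore independent of the mesh.

\subsection{Chain of oscillators}
For the harmonic chain with friction at its ends, the spectral gap closes as the number of particles grows \cite[Section 6]{BHRR19}. Its drift is dissipative for the energy inner product, so $\omega=0$, and the gap does not appear in Theorem \ref{theo:ou}. Suppose that $B_{\rm in}=0$, that control and noise act on the two end momenta, and that these momenta are the output. For fixed masses and bath parameters, $\kappa=\|G\|_{\HS}\|C\|_{\HS}$ is then independent of the length of the chain. The length enters that error bound only through the Hankel singular values. The constants of Corollary \ref{cor:ou}, in contrast, do depend on the gap.

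\end{document}
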